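# CONVERGENCE OF ZEROTH-ORDER FINE-TUNING FOR SPIKING LLMS: A SHORT PROOF BY TANGENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiking large language models (LLMs) can be fine-tuned from forward passes alone by zeroth-order stochastic gradient descent (ZO-SGD). However, their loss may be discontinuous, which complicates the analysis. A recent theorem bounds the final optimization error in terms of the error made in converting an artificial neural network (ANN) to spiking form. Its proof passes through five lemmas, one of which assumes that a derivative and an integral can be exchanged. We give a short, self-contained proof with the same hypotheses, step sizes, and constants. A paraboloid touching the smoothed loss from below identifies the mean update, so no derivative is taken under an integral. One inequality for centered noise then accounts for both the randomness of the updates and the smoothing of the reference loss.

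## 1 INTRODUCTION

Spiking LLMs replace real-valued activations by discrete spikes and can be obtained by converting a pretrained ANN (Xing et al., 2025). Adapting them to a new task by backpropagation requires storing states across spiking time steps. ZO-SGD needs only loss values (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017), and it can fine-tune conventional LLMs with roughly the memory used for inference (Malladi et al., 2023).

However, the usual descent analysis does not apply directly to a discontinuous loss. Anonymous (2026, Theorem 3.1) overcome this by analyzing the Gaussian smoothing of the loss and returning to the original loss through the ANN. Their bound consists of a geometrically decaying term and three errors, caused by sampling, smoothing, and conversion.

We keep that plan and simplify its analytic part with two observations. First, the hypotheses already say that the spiking loss is bounded below and that its smoothing is differentiable. The gradient therefore only has to be identified, and the inequality $e^a\ge 1+a$ does this. Second, the sampling error and the smoothing error have the same form: each is the change in the mean of a smooth function when centered noise is added to its argument.

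This paper contributes the following:

- A proof that the ZO-SGD estimator is unbiased which uses no dominating function, no interchange of limits, and no extra regularity hypothesis.
- A complete proof of the convergence theorem from this one lemma and Taylor's inequality, invoking none of the lemmas of the earlier paper.

## 2 PRELIMINARIES

### 2.1 ZEROTH-ORDER UPDATES

Throughout, $z\sim\mathcal N(0,I_d)$, norms are Euclidean, and all maps are measurable. Fix a starting point $\theta_0\in\mathbb R^d$, a scale $\varepsilon>0$, and a step size $\eta>0$. With mini-batch loss $\mathcal L_s$, batches $B_t$, and standard Gaussian directions $z_{t,j}$, ZO-SGD is the iteration

$$\theta_{t+1}=\theta_t-\eta G_t,\qquad G_t=\frac1n\sum_{j=1}^n\frac{\mathcal L_s(\theta_t+\varepsilon z_{t,j};B_t)-\mathcal L_s(\theta_t-\varepsilon z_{t,j};B_t)}{2\varepsilon}\,z_{t,j}.\tag{1}$$

### 2.2 SMOOTH FUNCTIONS UNDER CENTERED NOISE

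A function $f$ is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz. Integrating the gradient along the segment from $m$ to $x$ gives Taylor's inequality (Nesterov, 2004, Lemma 1.2.3):

$$|f(x)-f(m)-\langle\nabla f(m),x-m\rangle|\le\tfrac\Lambda2\|x-m\|^2.\tag{2}$$

Replace $x$ by a square-integrable random vector $X$ with mean $m$. The linear term averages to zero, leaving

$$|\mathbb Ef(X)-f(m)|\le\tfrac\Lambda2\,\mathbb E\|X-m\|^2.\tag{3}$$

## 3 ZO FINE-TUNING IN SPIKING LLMS: CONVERGENCE BY TANGENCY

### 3.1 PROBLEM SETUP

The setting is that of Anonymous (2026).

**Forward passes and objectives.** On an example $\xi=(x,y)$, the ANN and the spiking model start from $h_0=s_0=x$ and apply $L$ blocks with shared weights $\theta$:

$$h_\ell=f_\ell(h_{\ell-1};\theta),\qquad s_\ell=f^s_\ell(s_{\ell-1};\theta).$$

The map $f^s_\ell$ includes the spiking dynamics and may be discontinuous. The reference, spiking, and smoothed objectives are

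$$F_a(\theta)=\mathbb E_\xi\,\ell_{\rm task}(h_L,y),\qquad F_s(\theta)=\mathbb E_\xi\,\ell_{\rm task}(s_L,y),\qquad F_{s,\varepsilon}(\theta)=\mathbb E_zF_s(\theta+\varepsilon z).$$

The loss $\mathcal L_s(\theta;B)$ averages $\ell_{\rm task}(s_L,y)$ over the batch $B$. We write $F^\star_{s,\varepsilon}=\inf F_{s,\varepsilon}$ and $F^\star_s=F_s(\theta^\star_s)$, where $\theta_s^\star$ minimizes $F_s$.

**Conversion error.** The mismatch at block $\ell$ is $s_\ell-h_\ell=u_\ell+v_\ell$, where

$$u_\ell=f_\ell(s_{\ell-1};\theta)-f_\ell(h_{\ell-1};\theta),\qquad v_\ell=f^s_\ell(s_{\ell-1};\theta)-f_\ell(s_{\ell-1};\theta).$$

With $L_j$ the input Lipschitz constant of $f_j$, set

$$\mathcal E_{\rm conv}(\theta;\xi)=\sum_{\ell=1}^L\big(\|v_\ell\|^2+2|\langle u_\ell,v_\ell\rangle|\big)\prod_{j=\ell+1}^LL_j^2.$$

Its averages $\mathcal C(\theta)=\mathbb E_\xi\,\mathcal E_{\rm conv}(\theta;\xi)$ and $\mathcal C_\varepsilon(\theta)=\mathbb E_z\,\mathcal C(\theta+\varepsilon z)$ take values in $[0,\infty]$.

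### 3.2 THEORETICAL ANALYSIS

Appendix B.1 lists the six assumptions and defines their constants. Our only lemma is the classical Gaussian gradient formula, under conditions that those assumptions supply once a constant is subtracted from the loss.

**Lemma 3.1 (Gradient by tangency).** *Let $F:\mathbb R^d\to[0,\infty)$ be measurable, and suppose that $H(\theta)=\mathbb EF(\theta+\varepsilon z)$ is finite and differentiable on $\mathbb R^d$. Then $F(\theta+\varepsilon z)z$ is integrable, with mean $\varepsilon\nabla H(\theta)$.*

Thus the mean of a ZO-SGD step is an exact gradient step on $F_{s,\varepsilon}$. Applying Equation 3 to the noise around this step gives the second term of the bound below. Applying it to $F_a$ with the noise $\varepsilon z$ gives the third.

**Theorem 3.1 (Convergence on the spiking objective; Anonymous, 2026).** *Under Assumptions B.1–B.6, if $0<\eta\le1/L_\varepsilon$, then for all integers $K\ge0$,*

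$$\begin{aligned}\mathbb E[F_s(\theta_K)-F_s^\star]\le{}&(1-\eta\mu_{\rm PL})^K\big(F_{s,\varepsilon}(\theta_0)-F^\star_{s,\varepsilon}\big)+\frac{L_\varepsilon\eta\sigma_\varepsilon^2}{2\mu_{\rm PL}}+L_a\varepsilon^2d\\&+\rho\,\mathbb E\Big[\sqrt{\mathcal C(\theta_K)}+\sqrt{\mathcal C_\varepsilon(\theta_K)}\Big]+\rho\Big(\sqrt{\mathcal C(\theta_s^\star)}+\sqrt{\mathcal C_\varepsilon(\theta_s^\star)}\Big).\end{aligned}\tag{4}$$

In particular, if the four quantities under the square roots are almost surely at most $U^2\Psi$ for constants $U,\Psi\ge0$, the second line is at most $4\rho U\sqrt\Psi$. This recovers Corollary 3.1 of the earlier paper. Appendix B proves the lemma and the theorem in full.

### 3.3 COMPARISON WITH EARLIER PROOFS

**Compared arguments.** The only earlier proof of Theorem 3.1 known to us is the original. Its general-purpose steps could instead be quoted from the literature: the Gaussian estimates from Nesterov & Spokoiny (2017), and the SGD bound from Karimi et al. (2026, Appendix C). Once those citations are unpacked, the argument still differentiates a Gaussian integral, expands the second moment of the estimator, and treats smoothing by a separate calculation.

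**Steps removed.** Table 1 lists the differences. The first is the most substantial. The original Lemma B.2 assumes that differentiation under the integral is justified, a condition not listed among Assumptions B.1–B.6. The condition can be verified by a domination argument, at the price of a longer proof. Tangency makes it unnecessary.

| Task | Anonymous (2026), in their numbering | This paper |
|---|---|---|
| Identify the smoothed gradient | Differentiate a convolution, assuming the interchange (Eqs. 42–46) | $e^a\ge1+a$ |
| Bound the sampling and smoothing errors | Two calculations (Eqs. 58–62 and 53–54) | Equation 3 for both |
| Control the sign of $1-\eta\mu_{\rm PL}$ | Separate fact $\mu_{\rm PL}\le L_\varepsilon$, stated without proof | Read off the descent step |
| Solve the recursion in time | Sum and bound a geometric series (Eq. 64) | Induct on the claimed bound |

Table 1: Steps of the original proof and their replacements.

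**Steps retained.** The recursion over blocks and the comparison at $\theta_K$ and $\theta^\star_s$ are due to Anonymous (2026). We prove them directly, without the auxiliary functions $F_{a,\varepsilon}$, $D_s$, $\Omega_\varepsilon$, and $S_\varepsilon$ used there, but claim no new idea for them.

## 4 CONCLUSION

We have proved the convergence bound for ZO-SGD on spiking LLMs under its original assumptions and with its original constants. Tangency identifies the mean update, and one noise inequality controls both sampling and smoothing. The network enters only through a recursion that bounds $|F_s-F_a|$.

## AI USE STATEMENT

An AI assistant produced the proofs and text of this paper. No experiments or machine verification were performed.

## APPENDIX

## A RELATED WORKS

**Smoothing and Zeroth-Order Optimization.** Nesterov & Spokoiny (2017) give the formula in Lemma 3.1, by differentiating the Gaussian kernel, as well as the Gaussian case of Equation 3. The general case of Equation 3 is a standard bound on the gap in Jensen's inequality. Andrieu et al. (2025) analyze Gaussian smoothing for irregular objectives. Miasojedow & Zakrzewski (2026) treat Borel objectives by differentiating a compactly supported kernel.

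**SGD under the Polyak–Łojasiewicz Condition.** The contraction of an exact gradient step goes back to Polyak (1963); see also Karimi et al. (2016). The stochastic bound in Equation 6 is known (Ajalloeian & Stich, 2020; Karimi et al., 2026). Viewing an SGD step as an exact step followed by centered noise, and that noise as a smoothing, is an idea we take from Kleinberg et al. (2018).

**Touching Lower Bounds.** Applying $r\ge1+\log r$ to a likelihood ratio gives a lower bound on an expected nonnegative reward (Dayan & Hinton, 1997). Le Roux (2016, Lemmas 1–3) checks by differentiation that the sample version of this bound matches the objective in value and gradient. Equation 5 is the Gaussian instance of the same bound. We use it in the other direction, deducing the gradient from the contact, as in envelope theorems (Milgrom & Segal, 2002).

The theorem and these individual devices are therefore known. Our contribution is to combine the devices into a simpler proof.

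## B PROOFS FOR THE CONVERGENCE ANALYSIS

### B.1 ASSUMPTIONS

These are the hypotheses of Anonymous (2026), with the same numbering. As there, the objectives are real-valued and the means named in the hypotheses are understood to exist.

**Assumption B.1 (Sampling).** *We have $\mathbb E_B\mathcal L_s(\theta;B)=F_s(\theta)$ for all $\theta$. The batch $B_t$ and the directions $z_{t,1},\dots,z_{t,n}$ are drawn independently of one another and of $\theta_t$.*

**Assumption B.2 (ANN blocks).** *Each $f_\ell(\cdot;\theta)$ is $L_\ell$-Lipschitz, uniformly over the inputs and the parameters, perturbed or not, that occur in the analysis.*

**Assumption B.3 (Task loss).** *For every $y$, the map $\ell_{\rm task}(\cdot,y)$ is $\rho$-Lipschitz, with $\rho>0$.*

**Assumption B.4 (Reference objective).** *$F_a$ is $L_a$-smooth on $\mathbb R^d$.*

**Assumption B.5 (Smoothed objective).** *$F_s$ has a minimizer $\theta_s^\star$. The function $F_{s,\varepsilon}$ is $L_\varepsilon$-smooth on $\mathbb R^d$ with $L_\varepsilon>0$, has a finite infimum, and obeys the Polyak–Łojasiewicz (PL) inequality with $\mu_{\rm PL}>0$:*

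$$\tfrac12\|\nabla F_{s,\varepsilon}(\theta)\|^2\ge\mu_{\rm PL}\big(F_{s,\varepsilon}(\theta)-F^\star_{s,\varepsilon}\big)\quad\text{for all }\theta.$$

**Assumption B.6 (Variance).** *For all $t$, $\mathbb E\big[\|G_t-\mathbb E[G_t\mid\theta_t]\|^2\,\big|\,\theta_t\big]\le\sigma_\varepsilon^2$.*

### B.2 THE SMOOTHED GRADIENT

*Proof of Lemma 3.1.* Put $Y=F(\theta+\varepsilon z)\ge0$. Shifting the Gaussian density by $w\in\mathbb R^d$ gives

$$H(\theta+\varepsilon w)=\mathbb E\big[Ye^{\langle w,z\rangle-\|w\|^2/2}\big].$$

This is finite when $\pm w$ is a coordinate vector, and $|z_i|\le e^{z_i}+e^{-z_i}$, so $Yz$ is integrable. Now $e^a\ge1+a$ yields

$$H(\theta+\varepsilon w)\ge H(\theta)+\langle w,\mathbb E[Yz]\rangle-\tfrac12H(\theta)\|w\|^2.\tag{5}$$

Equality holds at $w=0$, so the difference of the two sides is a differentiable function of $w$ with a minimum there. Its gradient at that point, $\varepsilon\nabla H(\theta)-\mathbb E[Yz]$, must vanish. □

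### B.3 PROOF OF THE MAIN THEOREM

*Proof of Theorem 3.1.* Subtracting a constant from $\ell_{\rm task}$ leaves the iterates, the assumptions, and Equation 4 unchanged. We may thus take $F_s\ge F_s(\theta_s^\star)=0$. Write

$$H=F_{s,\varepsilon},\qquad V=H-\inf H,\qquad q=1-\eta\mu_{\rm PL},\qquad b=\frac{L_\varepsilon\eta\sigma_\varepsilon^2}{2\mu_{\rm PL}}.$$

**Descent.** We first show that

$$\mathbb EV(\theta_K)\le q^KV(\theta_0)+b.\tag{6}$$

For every $\theta$, Equation 2 with $\eta L_\varepsilon\le1$, followed by the PL inequality, gives

$$0\le V\big(\theta-\eta\nabla H(\theta)\big)\le V(\theta)-\tfrac\eta2\|\nabla H(\theta)\|^2\le qV(\theta).\tag{7}$$

If $q<0$, this forces $V\equiv0$ and Equation 6 is trivial. So let $q\ge0$.

Condition on $\theta_t$. By Assumption B.1, averaging over the batch turns each summand of $G_t$ into

$$\frac{F_s(\theta_t+\varepsilon z)\,z+F_s(\theta_t-\varepsilon z)\,(-z)}{2\varepsilon}.$$

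Both $z$ and $-z$ are standard Gaussian, so this has mean $\nabla H(\theta_t)$ by Lemma 3.1. Hence $\theta_{t+1}$ has conditional mean $\theta_t-\eta\nabla H(\theta_t)$, and its conditional variance is at most $\eta^2\sigma_\varepsilon^2$ by Assumption B.6. Equations 3 and 7 give

$$\mathbb E[V(\theta_{t+1})\mid\theta_t]\le qV(\theta_t)+\tfrac12L_\varepsilon\eta^2\sigma_\varepsilon^2=qV(\theta_t)+(1-q)b.$$

Equation 6 follows by taking expectations and inducting on $K$.

**Comparison.** Expanding $\|u_\ell+v_\ell\|^2$ and applying Assumption B.2 to $u_\ell$ gives

$$\|s_\ell-h_\ell\|^2\le L_\ell^2\|s_{\ell-1}-h_{\ell-1}\|^2+\|v_\ell\|^2+2|\langle u_\ell,v_\ell\rangle|.$$

Iterating from $s_0=h_0$, we get $\|s_L-h_L\|^2\le\mathcal E_{\rm conv}$. By Assumption B.3 and Cauchy–Schwarz, $|F_s-F_a|\le\rho\sqrt{\mathcal C}$. Use this to replace $F_s$ by $F_a$ at both $\theta$ and $\theta+\varepsilon z$:

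$$\begin{aligned}|H(\theta)-F_s(\theta)|&\le|\mathbb E_zF_a(\theta+\varepsilon z)-F_a(\theta)|+\rho\sqrt{\mathcal C(\theta)}+\rho\,\mathbb E_z\sqrt{\mathcal C(\theta+\varepsilon z)}\\&\le\tfrac12L_a\varepsilon^2d+\rho\sqrt{\mathcal C(\theta)}+\rho\sqrt{\mathcal C_\varepsilon(\theta)}=:\delta(\theta).\end{aligned}$$

The second line uses Equation 3 for $F_a$, with $\mathbb E\|\varepsilon z\|^2=\varepsilon^2d$, and Cauchy–Schwarz. In particular, $\inf H\le H(\theta_s^\star)\le\delta(\theta_s^\star)$. Therefore

$$F_s(\theta_K)\le H(\theta_K)+\delta(\theta_K)\le V(\theta_K)+\delta(\theta_s^\star)+\delta(\theta_K).$$

All terms are nonnegative. Taking expectations and inserting Equation 6 proves Equation 4. □
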